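# The width of shallow operator networks for identifying nonlinear dynamic systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Jin and Karniadakis proved that a network with one hidden layer approximates the solution operator of a Lipschitz dynamic system to accuracy $\varepsilon$ once the input signal is read at enough sensors. Their theorem gives no bound on the number $n$ of neurons. We prove a width bound for every compact set of inputs, under a weaker condition on the sensors and with one hidden layer serving all output times. For inputs of Hölder smoothness $r>0$, the optimal width satisfies $\log n\asymp\varepsilon^{-1/(r+1)}$, whereas general Lipschitz functionals have the exponent $1/r$. For the Gaussian random field with radial-basis function kernel, it satisfies $\log n\asymp\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$. In each case one fixed scalar equation gives the lower bound, for every continuous activation function and with no restriction on the weights or the sensors.

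## 1 Introduction

One hidden layer suffices to approximate a continuous operator on a compact set of functions [2]. This result of Chen and Chen is the basis of the DeepONet of Lu, Jin and Karniadakis [1], who made one part of it quantitative for dynamic systems.

To state their theorem we fix some notation. Let $G$ send an input signal $u\in C[0,1]$ to the solution $s:[0,1]\to\mathbb R^K$ of

$$s'(x)=g(s(x),u(x),x),\qquad s(0)=s_0,\tag{1}$$

where $g$ is continuous and, for some $c>0$,

$$|g(s,v,x)-g(\tilde s,\tilde v,x)|\le c\,|s-\tilde s|+c\,|v-\tilde v|.\tag{2}$$

Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will denote the supremum norm. A general interval $[a,b]$ amounts to replacing $c$ by $c(b-a)$. A network of width $n$ with sensors $x_0,\dots,x_m$ is a map

$$\mathcal N(u)=\mathcal W_2\,\sigma\big(\mathcal W_1[u(x_0)\ \cdots\ u(x_m)]^T+b_1\big)+b_2,\tag{3}$$

with $\mathcal W_1\in\mathbb R^{n\times(m+1)}$, $b_1\in\mathbb R^n$, $\mathcal W_2\in\mathbb R^{K\times n}$ and $b_2\in\mathbb R^K$. For a compact set $V\subset C[0,1]$, let $\kappa(m,V)$ be the largest error on $V$ of piecewise linear interpolation at $x_j=j/m$.

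**Theorem 1 ([1, Theorem 2]).** *If $ce^c\kappa(m,V)<\varepsilon$, then for each $d\in[0,1]$ some network (3) satisfies $|(Gu)(d)-\mathcal N(u)|<\varepsilon$ for all $u\in V$.*

The proof appeals to universal approximation and says nothing about $n$. Network size is listed as an open problem in [1].

Later work bounds the size by treating $u\mapsto(Gu)(d)$ as a general Lipschitz functional. On inputs of smoothness $r$, the rate of Mhaskar and Hahm [3] corresponds to $\log n=O(\varepsilon^{-1/r}\log(1/\varepsilon))$, and Song et al. [4] obtain the same rate for deep ReLU networks. For general Lipschitz functionals the exponent $1/r$ cannot be lowered, whether size is measured by continuously chosen parameters [3] or by bits [5]; see also [6, 7].

Other work uses the differential equation, but with deep networks and smoother $g$. Examples are DeepONets for the pendulum [8] and Fourier neural operators for controlled ODEs [9]. Exponential lower bounds for one hidden layer are known for particular functions of many variables [10–14]. To our knowledge, none of these results determines the width in Theorem 1.

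We determine it, up to constant factors in $\log n$, for the three input spaces below. Here $L=\log(1/\varepsilon)$.

| Input space | Sensors from Theorem 1 | Optimal sensors | Optimal $\log n$ |
|---|---|---|---|
| Hölder ball of order $r$ | $\varepsilon^{-1/\min(r,2)}$ | $\varepsilon^{-1/r}$ | $\varepsilon^{-1/(r+1)}$ |
| Gaussian random field | $\varepsilon^{-1/2}$ | $L/\log L$ | $L^2/\log L$ |
| Piecewise linear, $m\ge1/\varepsilon$ pieces | $m+1$ | | $\log m+1/\varepsilon$ |

The contribution is the last column, together with the general bound from which its upper estimates follow. The sensor counts come from classical interpolation, and rapid decay of the encoding error for Gaussian kernels already appears in [8].

Section 2 describes the setting and the method. Section 3 states the general bound, and Section 4 states its sharpness for the three spaces. Section 5 concludes, and the appendices contain the proofs.

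## 2 Methodology

### 2.1 Networks and their size

Call $\sigma$ *admissible* if it is continuous, not a polynomial, and $C^\infty$ outside a finite set. ReLU, its powers, tanh and the sigmoid are admissible. Our upper bounds hold for admissible $\sigma$, and our lower bounds hold for every continuous $\sigma$.

Fix $c$, $K$ and $\sigma$. Let $n(\varepsilon,V)$ be the least $n\ge1$ such that, for every system (1)–(2), some network of width $n$ approximates $(Gu)(1)$ on $V$ with error less than $\varepsilon$. The network may use any finite set of sensors. Define $m(\varepsilon,V)$ in the same way as the least number of sensors, with any width allowed.

We write $C$ for constants that may change from line to line, and $\asymp$ for equality up to positive constant factors.

### 2.2 Input function spaces

For $r=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, the Hölder ball is

$$V_r=\{u:\ \|u^{(i)}\|\le1\ (0\le i\le k),\quad |u^{(k)}(x)-u^{(k)}(x')|\le|x-x'|^\alpha\}.$$

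The experiments in [1] use the mean-zero Gaussian random field (GRF) with covariance $\exp(-|x-x'|^2/2l^2)$. Its samples do not form a compact set, so we use

$$V_{\rm GRF}=\{u\in C^\infty[0,1]:\ \|u^{(k)}\|\le A(2/l)^k\sqrt{k!}\ \text{ for all }k\ge0\}.$$

This set is compact and has probability at least $1-C_l/A$ (Appendix D).

Finally, $V_{{\rm lin},m}$ consists of the continuous functions with $\|u\|\le1$ that are linear on each $[j/m,(j+1)/m]$.

### 2.3 Construction

For the upper bound we design a randomized procedure that solves (1). Its branching probabilities are functions of the sensor values with small Fourier norm. Its expected output therefore also has small Fourier norm, and the sampling argument of Maurey and Barron [15] turns it into a network.

The basic estimation step is modeled on quantum amplitude estimation [17], read through the polynomial method [18]. Kacewicz [19] applied quantum mean estimation to initial-value problems. We arrange the estimates in a telescoping iteration, as in multilevel Picard methods [20]. Our time grids are nested and become coarser as the accuracy improves, which keeps logarithmic factors out of the exponent.

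For the lower bound we make the system evaluate an oscillating function of an inner product, a familiar source of hardness [11, 12, 21]. We then use the fact that a ridge function, integrated against derivatives of a test function, produces a matrix of low rank. A rank test of this kind appears in [14].

## 3 Number of neurons for identifying nonlinear dynamic systems

Let $x_j=j/m$. From now on we allow any linear reconstruction

$$\mathcal L_mu=\sum_{j=0}^mu(x_j)\phi_j,\qquad \phi_j\in C[0,1],\qquad \kappa(m,V)=\max_{u\in V}\|u-\mathcal L_mu\|.$$

Hat functions $\phi_j$ give the quantity in Theorem 1. By Gronwall's inequality,

$$\|Gu-Gv\|\le(e^c-1)\|u-v\|.\tag{4}$$

A subset of the sensors may already locate the input roughly. We say that $J\subset\{0,\dots,m\}$ *resolves $V$ at $(\rho,\delta)$*, where $\rho,\delta>0$, if

$$u,v\in V\ \text{ and }\ |u(x_j)-v(x_j)|\le2\rho\ \text{ for all } j\in J\quad\Longrightarrow\quad\|u-v\|\le\delta.$$

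Let $N_J(\rho)$ be the least number of cubes of side $2\rho$ that cover $\{(u(x_j))_{j\in J}:u\in V\}$, with $N_\emptyset=1$. It is at most the $\rho$-covering number of $V$.

**Theorem 2.** *Let $\sigma$ be admissible and let $V\subset C[0,1]$ be compact with diameter $R$. Suppose that*

$$\eta:=\varepsilon-(e^c-1)\kappa(m,V)>0.$$

*Then there are $\mathcal W_1,b_1$ and continuous functions $\mathcal W_2(d),b_2(d)$ such that*

$$\big|(Gu)(d)-\mathcal W_2(d)\,\sigma\big(\mathcal W_1[u(x_0)\ \cdots\ u(x_m)]^T+b_1\big)-b_2(d)\big|<\varepsilon$$

*for all $u\in V$ and all $d\in[0,1]$, with width*

$$n\le(m+1)\exp\big(C(R+\varepsilon)/\eta\big).\tag{5}$$

*More generally, if $J$ resolves $V$ at $(\rho,\delta)$ and $\delta\ge\max(\rho,\varepsilon)$, one can take*

$$n\le(m+1)\exp\Big(C\Big[\,|J|+\log N_J(\rho)+\log\Big(1+\frac R\rho\Big)+\frac\delta\eta\,\Big]\Big).\tag{6}$$

*The constant $C$ depends only on $c$, $K$ and $\sigma$.*

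*Proof.* See Appendix B. ∎

Bound (5) is linear in the number of sensors, although $m+1$ is the input dimension of the network. In (6), the entropy of $V$ is needed only at a coarse scale. The remaining uncertainty $\delta$ costs $\delta/\eta$, however complicated $V$ is at finer scales.

Since $e^c-1<ce^c$, the sensor condition is weaker than that of Theorem 1. Its constant is optimal. Indeed, take $g=cs+cv$, $s_0=0$ and $V=\{u,-u\}$, where $0\le u\le1$ vanishes at the sensors and equals $1$ away from them. Then $\kappa=1$, and the two outputs at $d=1$ are arbitrarily close to $\pm(e^c-1)$.

In [1], condition (2) is assumed only on $G(W)\times W$, for a compact set $W$ containing $V$ and its interpolants. Theorem 2 covers that case too. Replace each component $g_i$ by its McShane extension

$$\min_{u\in W}\big[g_i(Gu(x),u(x),x)+c|s-Gu(x)|+c|v-u(x)|\big].$$

The new field satisfies (2) globally with constant $c\sqrt K$ and has the same solutions on $W$. Thus (4) still holds on $W$ with the original $c$, and only $C$ changes.

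## 4 Sharpness results

In this section $\sigma$ is admissible and $\varepsilon$ is sufficiently small. In Theorems 3 and 4, one network with equispaced sensors attains both upper bounds, uniformly in $d$.

### 4.1 Hölder inputs

**Theorem 3.** *For every $r>0$,*

$$m(\varepsilon,V_r)\asymp\varepsilon^{-1/r},\qquad \log n(\varepsilon,V_r)\asymp\varepsilon^{-1/(r+1)}.$$

*Both lower bounds hold for one scalar system that does not depend on $\varepsilon$ or $\sigma$.*

*Proof.* See Appendix C. ∎

The exponent comes from a balance in (6). A coarse grid of $m_0$ sensors costs $m_0$ and leaves an uncertainty $m_0^{-r}$, which costs $m_0^{-r}/\varepsilon$.

The hard system has output $I+\psi(I)$, where $I=\int\chi u_+$ and $\chi,\psi$ are Lipschitz. A Riemann sum for $I$, followed by linear interpolation of $\psi$, gives a ReLU network with two hidden layers and size polynomial in $1/\varepsilon$. A second hidden layer therefore gives an exponential saving for this system.

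### 4.2 Gaussian random field

**Theorem 4.** *For all $A,l>0$,*

$$m(\varepsilon,V_{\rm GRF})\asymp\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad \log n(\varepsilon,V_{\rm GRF})\asymp\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

*Both lower bounds hold for one scalar system that does not depend on $\varepsilon$ or $\sigma$.*

*Proof.* See Appendix D. ∎

Even for these very smooth inputs, the error of one hidden layer need not decay like a power of $n$.

### 4.3 Inputs without smoothness

**Theorem 5.** *Uniformly in $m\ge1/\varepsilon$,*

$$\log n(\varepsilon,V_{{\rm lin},m})\asymp\log m+1/\varepsilon.$$

*Moreover, $n(\varepsilon,V_{{\rm lin},m})\ge m/2$.*

*Proof.* See Appendix C. ∎

Hence neither factor in (5) can be removed.

## 5 Conclusion

We have added a width bound to the sensor theorem of [1] and shown that it has the correct logarithmic order for three input spaces. On Hölder inputs, the structure of an ODE lowers the exponent from $1/r$ to $1/(r+1)$, and no activation function lowers it further.

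These are worst-case approximation results for Lipschitz systems. They do not address training, and smooth systems such as the pendulum may need far fewer neurons. We have not optimized the dependence of $C$ on $c$. The upper bound also uses that $u$ is scalar, through Lemma 6, so the sharp width for vector-valued inputs remains open.

## Appendix A. Neural networks to approximate randomized procedures

Fix a norm $\|\cdot\|_E$ on $\mathbb R^{m+1}$, with dual norm $\|\cdot\|_*$. No constant in this appendix depends on $m$ or on this norm.

**Definition 1 (Fourier algebra).** Let $\mathcal B$ consist of the functions $F(z)=\int e^{iw\cdot z}d\mu(w)$, where $\mu$ is a complex measure with

$$\|F\|_{\mathcal B}:=\int(1+\|w\|_*)^{1/4}\,d|\mu|(w)<\infty.$$

The weight is submultiplicative, so $\mathcal B$ is a Banach algebra. Its norm is translation invariant, dominates $\sup|F|$, and satisfies $\|1\|_{\mathcal B}=1$.

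The first lemma is Bernstein's argument for absolute convergence of Fourier expansions.

**Lemma 6.** *Let $h:[-1,1]\to\mathbb R$ be $\beta$-Lipschitz with $|h|\le\alpha$. Extend it linearly to the value $0$ at $\pm2$, and by $0$ beyond. If $\ell(z)=w\cdot z+b$ and $\|w\|_*\le1$, then*

$$\|h\circ\ell\|_{\mathcal B}\le C(\alpha+\alpha^{1/4}\beta^{3/4}).$$

*Proof.* Assume $\alpha>0$. We have $\|h\|_{L^2}\le2\alpha$ and $\|h'\|_{L^2}\le2\max(\alpha,\beta)$. Split the Fourier integral at $|\xi|=T\ge1$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\int(1+|\xi|)^{1/4}|\hat h(\xi)|\,d\xi\le C\big(T^{3/4}\alpha+T^{-1/4}\max(\alpha,\beta)\big).$$

Take $T=\max(1,\beta/\alpha)$ and apply Fourier inversion. ∎

The next lemma uses standard difference quotients; compare [16].

**Lemma 7.** *Let $\sigma$ be admissible, $T\ge1$ and $0<\tau\le1$. Every function $\cos(t+\theta)$ is within $\tau$ on $[-T,T]$ of a network with at most $C_\sigma(T/\tau)^2$ neurons.*

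*Proof.* Suppose $\sigma$ is smooth near $b$ and $\sigma^{(k)}(b)\ne0$. The $k$th difference quotient of $\lambda\mapsto\sigma(b+\lambda t)$ at $0$ shows that $t^k$ is a locally uniform limit of networks with $k+1$ neurons. If some smooth piece of $\sigma$ is not a polynomial, such a point $b$ exists for every $k$. It then suffices to approximate a Taylor polynomial of the cosine of degree $O(T/\tau)$.

Otherwise there is a point $b$ near which $\sigma(b+t)=p(t)+q(t)1_{t>0}$, with polynomials $p,q$, where $q(0)=0$ and $k:=\deg q\ge1$. For bounded $t$ and small $\lambda>0$, the function $\sigma(b+\lambda t)$ is a polynomial in $\lambda$ of bounded degree. Its coefficient $p_kt^k+q_kt_+^k$ of $\lambda^k$ is therefore a combination of boundedly many neurons.

One of $p$ and $p+q$ has degree at least $k$, so the first paragraph supplies $t^k$. This gives $t_+^k$, and difference quotients of order $k-1$ give $t_+$. Thus $t_+$ is a locally uniform limit of networks of bounded width. Now interpolate the cosine linearly at $O(T/\tau)$ points. ∎

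**Lemma 8.** *Let $F\in\mathcal B$ be real with $\|F\|_{\mathcal B}\le B$. Let $Z$ have $E$-diameter at most $\Gamma$, where $\Gamma\ge2$, and let $0<\tau\le B$. Then $F$ is within $\tau$ on $Z$ of a network of width at most $(m+1)(\Gamma B/\tau)^{C_\sigma}$.*

*Proof.* Translate so that $0\in Z$. Discarding the frequencies with $\|w\|_*>W:=(4B/\tau)^4$ changes $F$ by at most $\tau/4$. What remains has the form $B_0\,\mathbb E\cos(w\cdot z+\theta)$, with $B_0\le B$ and $\|w\|_*\le W$.

The set $Z$ has a $\tau/(8BW)$-net with at most $(1+16\Gamma BW/\tau)^{m+1}$ points. By Hoeffding's inequality and a union bound, some empirical average of at most

$$C(m+1)(B/\tau)^2\log(1+16\Gamma BW/\tau)$$

terms $B_0\cos(w\cdot z+\theta)$ has error at most $\tau/4$ on the net. The average and the expectation are both $BW$-Lipschitz, so the error on $Z$ is at most $\tau/2$. Finally, replace each cosine by a network of accuracy $\tau/(4B)$ on $[-\Gamma W,\Gamma W]$, using Lemma 7. ∎

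**Definition 2 (Procedure).** A *procedure* on $\Omega\subset\mathbb R^{m+1}$ is a finite rooted tree with an output at each leaf. The edges leaving an internal vertex carry real functions $p_i\in\mathcal B$ such that $(p_i(z))_i$ is a probability vector for each $z\in\Omega$. On input $z$, one descends from the root with these probabilities. The *price* of the vertex is $\log\sum_i\|p_i\|_{\mathcal B}$. The *cost* of the procedure is the largest total price along a path.

A random choice whose probabilities do not depend on $z$ has price zero. The probability of a leaf is the product of the functions on its path. By induction on the height, the $\mathcal B$-norms of these products sum to at most $e^{\rm cost}$. If all outputs are bounded by $M$, each component of the expected output $F(z)$ therefore satisfies

$$\|F\|_{\mathcal B}\le Me^{\rm cost}.\tag{7}$$

**Lemma 9.**

*(a) Let $A\in\mathcal B$ be real and $\tau>0$. Some procedure of cost at most $C\|A\|_{\mathcal B}/\tau$ estimates $A(z)$ with root mean square error at most $\tau$, for every $z$.*

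*(b) Let $A_1,\dots,A_P\in\mathcal B$ be real, with $P=2^p$ and $\sum_i\|A_i\|_{\mathcal B}\le a$, and let $a,D>0$. Some procedure of cost at most $CD(p+1)^2$ estimates all partial sums $A_1(z)+\dots+A_i(z)$, each with root mean square error at most $a/D$.*

*Proof.* (a) Put $a=\|A\|_{\mathcal B}$. If $a\le\tau$, output $0$. Otherwise let $\mathcal K$ be the Fejér–Korovkin kernel of degree $D$. This is a nonnegative trigonometric polynomial of mean $1$ for which $\mathcal K(t)\cos t$ has mean $\cos\frac{\pi}{D+2}$. Let $t_i$ be $D+2$ equispaced points of $[-\pi,\pi)$. Output $at_i$ with probability

$$p_i(z)=\frac{\mathcal K(A(z)/a-t_i)}{D+2}.$$

Averaging over the $t_i$ is exact for trigonometric polynomials of degree at most $D+1$. Hence

$$\sum_ip_i=1,\qquad \sum_ip_i\,\big(1-\cos(A/a-t_i)\big)\le\frac{\pi^2}{2D^2}.$$

We have $|A/a-t_i|\le\pi+1$, and $t^2\le C(1-\cos t)$ on that range. So the error is at most $Ca/D$.

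The Fourier coefficients of $\mathcal K$ have modulus at most $1$, and $\|e^{ikA/a}\|_{\mathcal B}\le e^{|k|}$. Thus $\sum_i\|p_i\|_{\mathcal B}\le(2D+1)e^D\le e^{3D}$. Take $D=\lceil Ca/\tau\rceil$.

(b) Apply (a) with $\tau=a/(D(p+1))$ to the sum over each dyadic block of indices. For each of the $p+1$ block lengths, the norms of these sums add up to at most $a$. This gives the cost. Each partial sum consists of at most $p+1$ blocks, so Minkowski's inequality gives the error. ∎

## Appendix B. Number of neurons for identifying nonlinear dynamic systems

The following lemma is the main step.

**Lemma 10.** *Let $\Omega\subset\mathbb R^{m+1}$ be compact. Let $\ell_t(z)=w_t\cdot z+b_t$ be continuous in $t\in[0,1]$, with $\|w_t\|_*\le1$ and $|\ell_t|\le1$ on $\Omega$. Let $f$ be continuous, satisfy (2), and have $f(0,0,t)=0$. Let $y$ solve*

$$y'(t)=f(y(t),\ell_t(z),t),\qquad y(0)=0.$$

*For every $d\in[0,1]$ and $0<\theta\le1$, there is an $\mathbb R^K$-valued $F$ with $|F(z)-y(d)|\le\theta$ on $\Omega$ whose components have $\mathcal B$-norm at most $e^{C/\theta}$. Here $C=C(c,K)$.*

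*Proof.* It suffices to obtain error $C2^{-L}$ and norm $\exp(C2^L)$ for every integer $L\ge1$.

**Step 1: time grids.** Put $\lambda=8c$. Fix a power of two $P_*\ge\max\{1,8c,(128ce^\lambda)^2\}$, and set

$$P_k=P_*16^{L-k},\qquad 0\le k\le L.$$

Let $P_{-1}$ be a large multiple of $P_0$, and let $T_{-1}=\{i/P_{-1}:0\le i<P_{-1}\}$.

Given $T_k$, draw $T_{k+1}$ by keeping one uniformly chosen point of $T_k$ in each cell $[i/P_{k+1},(i+1)/P_{k+1})$, independently. Let $\mu_k$ be the uniform probability measure on $T_k$, and write

$$Q_k\phi(t)=\int_{[0,t)}\phi\,d\mu_k,\qquad f[Y](t)=f(Y(t),\ell_t(z),t).$$

If $\phi$ is determined before $T_{k+1}$ is drawn, then

$$\mathbb E\int\phi\,d\mu_{k+1}=\mathbb E\int\phi\,d\mu_k.\tag{8}$$

Euler's method converges uniformly in $(t,z)\in[0,1]\times\Omega$. By taking $P_{-1}$ large, we may replace $y$ by the solution of $y=Q_{-1}f[y]$, at an error of $2^{-L}$. This solution satisfies $1+|y|\le e^c$ and $|f[y]|\le ce^c$.

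**Step 2: the procedure.** Draw $T_0$ and put $Y_0=0$ on it. Suppose that $T_j$ and $Y_j:T_j\to\mathbb R^K$ have been produced for $0\le j\le k$. Define

$$S_k=Q_0f[Y_0]+\sum_{j=1}^kQ_j\big(f[Y_j]-f[Y_{j-1}]\big).$$

At the current vertex of the tree, the values $Y_j(t)$ are fixed vectors. Each summand is therefore a function of a single form $\ell_t(z)$. For $j\ge1$, the function

$$v\mapsto f(Y_j(t),v,t)-f(Y_{j-1}(t),v,t)$$

is $2c$-Lipschitz and bounded by $c|Y_j(t)-Y_{j-1}(t)|$. The function $v\mapsto f(0,v,t)$ is $c$-Lipschitz and bounded by $c$ on $[-1,1]$.

By Lemma 6, the increments of each component of $S_k$ over any partition of $[0,1]$ agree on $\Omega$ with real elements of $\mathcal B$ whose norms sum to at most

$$a_k=C_1\Big(1+\sum_{j=1}^k\int\big(|Y_j-Y_{j-1}|+|Y_j-Y_{j-1}|^{1/4}\big)\,d\mu_j\Big).$$

If $k<L$, draw $T_{k+1}$. Then use Lemma 9(b) on each component, with $a=a_k$ and $D=D_*2^k$, to estimate $S_k(t)$ for all $t\in T_{k+1}$. Call the result $Y_{k+1}$. The constant $D_*=D_*(c,K)$ is fixed below.

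If $k=L$, estimate $S_L(d)$ by Lemma 9(a) with $\tau=a_L2^{-L}$. Project the estimate onto the ball of radius $e^c$ and output it.

Along every path the cost is at most

$$C2^L+C\sum_{k<L}2^k(1+\log_2P_{k+1})^2\le C\sum_{k\le L}2^k(1+L-k)^2\le C2^L.$$

By (7), the expected output $F$ has the required norm.

**Step 3: the error recursion.** Fix $z\in\Omega$. Write $\|\cdot\|_2$ for the root mean square of a random variable, and put

$$\|\phi\|_{(k)}^2=\mathbb E\int e^{-2\lambda t}|\phi(t)|^2d\mu_k(t),\qquad \mathcal E_k=\|Y_k-y\|_{(k)}.$$

We prove by induction that

$$\mathcal E_k\le e^c2^{-k},\qquad 0\le k\le L.\tag{9}$$

This holds for $k=0$. Assume it holds up to $k$. Set $e_j=f[Y_j]-f[y]$ for $j\ge0$, and $e_{-1}=-f[y]$. Then

$$\Big(\mathbb E\int|e_j|^2d\mu_j\Big)^{1/2}\le ce^{\lambda+c}2^{-j},\qquad -1\le j\le k.\tag{10}$$

Summation by parts gives

$$S_k-y=Q_ke_k+\sum_{j=-1}^{k-1}(Q_j-Q_{j+1})e_j.\tag{11}$$

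We bound the two terms of (11), and then the estimation error.

*Contraction.* The set $T_k$ has one point in each cell of length $1/P_k$. So the kernel $e^{-\lambda(t-t')}1_{t'<t}$ has row and column integrals with respect to $\mu_k$ at most

$$\frac1{P_k}\sum_{i\ge0}e^{-\lambda i/P_k}\le\frac1{P_k}+\frac1\lambda\le\frac1{4c}.$$

Since $|e_k|\le c|Y_k-y|$, Schur's test and (8) give, for $k<L$,

$$\|Q_ke_k\|_{(k+1)}=\|Q_ke_k\|_{(k)}\le\mathcal E_k/4.\tag{12}$$

*Subsampling.* Let $X_j=\sup_t|(Q_j-Q_{j+1})e_j(t)|$. Condition on everything that precedes the draw of $T_{j+1}$. This fixes $e_j$. As $I$ runs over the cells of length $1/P_{j+1}$, the vectors $\int_Ie_j\,d(\mu_j-\mu_{j+1})$ are independent and centered. Their second moments are at most $P_{j+1}^{-1}\int_I|e_j|^2d\mu_j$.

By Doob's inequality, the largest of their partial sums has conditional root mean square at most $2P_{j+1}^{-1/2}\|e_j\|_{L^2(\mu_j)}$. By Cauchy–Schwarz, the cell containing $t$ contributes at most

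$$P_{j+1}^{-1/2}\big(\|e_j\|_{L^2(\mu_j)}+\|e_j\|_{L^2(\mu_{j+1})}\big).$$

With (8) and (10), this yields $\|X_j\|_2\le4ce^{\lambda+c}2^{-j}P_{j+1}^{-1/2}$. Therefore

$$\sum_{j=-1}^{k-1}\|X_j\|_2\le\frac{4ce^{\lambda+c}}{\sqrt{P_*}}\sum_{j=-1}^{k-1}2^{-j}4^{j+1-L}\le\frac{16ce^{\lambda+c}}{\sqrt{P_*}}\,2^{-L}\le\frac{e^c2^{-L}}8.\tag{13}$$

*Estimation.* By (8) and the induction hypothesis,

$$\Big(\mathbb E\int|Y_j-Y_{j-1}|^2d\mu_j\Big)^{1/2}\le e^\lambda(\mathcal E_j+\mathcal E_{j-1})\le3e^{\lambda+c}2^{-j},\qquad 1\le j\le k.$$

The inequalities of Minkowski and Jensen now give

$$\|a_k\|_2\le C_2:=C_1\Big(1+\sum_{j\ge1}\big[3e^{\lambda+c}2^{-j}+(3e^{\lambda+c}2^{-j})^{1/4}\big]\Big).\tag{14}$$

The constant $C_2$ does not depend on $D_*$, so we may set $D_*=8\sqrt K\,C_2$. Applying Lemma 9(b) conditionally on the past and on $T_{k+1}$, we obtain

$$\|Y_{k+1}-S_k\|_{(k+1)}\le\frac{\sqrt K\,\|a_k\|_2}{D_*2^k}\le\frac{2^{-k}}8.$$

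Together with (11)–(13), this gives $\mathcal E_{k+1}\le(\frac14+\frac18+\frac18)e^c2^{-k}$ and proves (9).

**Step 4: the output.** Relations (10), (11), (13) and (14) also hold for $k=L$. Since $|Q_Le_L(d)|\le\int|e_L|\,d\mu_L$, they give $\|S_L(d)-y(d)\|_2\le C2^{-L}$. The last estimate adds at most $\sqrt K\,C_22^{-L}$, and the projection does not increase the distance to $y(d)$. Taking expectations, $|F(z)-y(d)|\le C2^{-L}$. ∎

**Proof of Theorem 2.** Bound (5) is the case $J=\emptyset$, $\rho=\delta=R+\varepsilon$ of (6), so we prove (6). Let $\Xi\ge1$ be the bracket in (6). Write $\kappa=\kappa(m,V)$ and $\Delta=\delta+\kappa$. Since $(e^c-1)\kappa<\varepsilon\le\delta$, we have $\Delta\le C\delta$.

Put $\mathcal Lz=\sum_jz_j\phi_j$, and use the norm

$$\|z\|_E=\max\Big\{\frac{\max_j|z_j|}\rho,\ \frac{\|\mathcal Lz\|}\Delta\Big\}.$$

The set $Z$ of sensor vectors of $V$ is compact, with $E$-diameter at most $\Gamma=2+R/\rho$.

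*Localization.* For $\nu\in\mathbb Z^J$, let

$$\pi_\nu(z)=\prod_{j\in J}\big(1-|z_j/\rho-\nu_j|\big)_+.$$

These functions form a partition of unity, and $\|\pi_\nu\|_{\mathcal B}\le C^{|J|}$ by Lemma 6. At most $4^{|J|}N_J(\rho)$ of them are nonzero somewhere on $Z$. Keep only those, and for each choose $u_\nu\in V$ at whose sensor vector $\pi_\nu$ is positive.

Suppose $z$ is the sensor vector of $u\in V$ and $\pi_\nu(z)>0$. Then $\|u-u_\nu\|\le\delta$, because $J$ resolves $V$. Hence $z$ belongs to

$$\Omega_\nu=\{z\in Z:\|\mathcal Lz-u_\nu\|\le\Delta\}.$$

*Rescaling.* Put $s_\nu=Gu_\nu$ and $\ell_t(z)=((\mathcal Lz)(t)-u_\nu(t))/\Delta$, and define

$$f(y,v,t)=\frac{g(s_\nu(t)+\Delta y,\ u_\nu(t)+\Delta v,\ t)-g(s_\nu(t),u_\nu(t),t)}\Delta.$$

These data satisfy the hypotheses of Lemma 10 on $\Omega_\nu$, and $G(\mathcal Lz)=s_\nu+\Delta y$. Fix $d$, and let $F_\nu$ be given by that lemma with $\theta=\eta/(4\Delta)$.

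Fix $u_*\in V$ and set $H_d(z)=G(\mathcal Lz)(d)-(Gu_*)(d)$. The function

$$F=\sum_\nu\pi_\nu\cdot\big(s_\nu(d)-(Gu_*)(d)+\Delta F_\nu\big)$$

is within $\eta/4$ of $H_d$ on $Z$. Its components have norm at most

$$B=C^{|J|}N_J(\rho)\big(e^cR+\Delta e^{C\Delta/\eta}\big).$$

Since $R/\eta\le(R/\rho)(\delta/\eta)$, we have $\log(\Gamma B/\eta)\le C\Xi$. Apply Lemma 8 to each component with $\tau=\eta/(4\sqrt K)$. This gives a network of width at most $(m+1)e^{C\Xi}$ that is within $\eta/2$ of $H_d$ on $Z$.

*All output times.* By (2) and (4), the map $d\mapsto H_d(z)$ is Lipschitz with constant $ce^c(R+\kappa)$. Linear interpolation at no more than $2+4ce^c(R+\kappa)/\eta\le e^{C\Xi}$ equispaced times therefore has error at most $\eta/4$.

Join the hidden layers built for these times, interpolate the output weights and biases linearly in $d$, and add $(Gu_*)(d)$ to the output bias. The width satisfies (6). By (4), the total error is at most $(e^c-1)\kappa+3\eta/4<\varepsilon$. ∎

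## Appendix C. Lower bounds for the number of neurons

Put $\gamma=\min(1/2,c/8)$ and

$$\chi(x)=c\min\{1,(3-6x)_+\},\qquad \zeta(x)=4(x-\tfrac12)_+^2.$$

Thus $\chi=c$ on $[0,\frac13]$ and $\chi=0$ on $[\frac12,1]$.

Let $h:\mathbb R\to\mathbb R$ be $1$-Lipschitz and let $\psi:\mathbb R\to\mathbb R$ be $\gamma$-Lipschitz. The map $\Phi_x(s)=s+\zeta(x)\psi(s)$ has a $2$-Lipschitz inverse, and $0\le\zeta'\le4$. Hence

$$g(s,v,x)=\chi(x)h(v)+\zeta'(x)\,\psi(\Phi_x^{-1}(s))$$

is continuous and satisfies (2). With $s_0=0$, the solution equals $\Phi_x(s(\frac12))$ for $x\ge\frac12$. So

$$(Gu)(1)=I(u)+\psi(I(u)),\qquad I(u)=\int_0^1\chi(x)h(u(x))\,dx.\tag{15}$$

For $K>1$, add components that are identically zero.

By a ridge function we mean $z\mapsto\varphi(w\cdot z)$ with $\varphi$ continuous.

**Lemma 11.** *Let $F:[-\pi,\pi]^{2N}\to\mathbb R$ be $\Lambda$-Lipschitz in each coordinate, where $\Lambda>0$. Suppose $F$ is uniformly within $\varepsilon$ of a sum of $n$ ridge functions. Put $D=\lceil(14\Lambda N/\varepsilon)^2\rceil$. For any finite family of points $\xi^a\in[-\frac\pi2,\frac\pi2]^N$, the matrix $(F(\xi^a,\xi^b))_{a,b}$ is entrywise within $2\varepsilon$ of a matrix of rank at most $n(2DN+1)$.*

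*Proof.* Let $\varrho$ be the multiple of $(1+\cos t)^D$ with integral $1$ over a period. Define

$$\mathcal TF(\xi)=\int_{[-\pi,\pi]^{2N}}F(z)\prod_{j=1}^{2N}\varrho(z_j-\xi_j)\,dz.$$

This operator does not increase the supremum norm.

We have $\int_{-\pi}^\pi(1-\cos t)\varrho(t)\,dt=1/(D+1)$, and $t^2\le\frac{\pi^2}2(1-\cos t)$ on $[-\pi,\pi]$. Hence $\int_{-\pi}^\pi|t|\varrho(t)\,dt\le\pi/\sqrt{2D}$. If $|\xi_j|\le\pi/2$ and $|z_j|\le\pi$, then $|z_j-\xi_j|\le3\operatorname{dist}(z_j-\xi_j,2\pi\mathbb Z)$. Therefore

$$|\mathcal TF-F|\le14\Lambda N/\sqrt D\le\varepsilon\quad\text{on }[-\tfrac\pi2,\tfrac\pi2]^{2N}.$$

It remains to show that $\mathcal T$ turns one ridge function $\varphi(w\cdot z)$ into a matrix of rank at most $2DN+1$. Rank bounds pass to limits, so we may assume that $\varphi$ is smooth.

For $t\in\mathbb R$, let $p_t$ be the polynomial of degree at most $2D$ with $p_t(-ik)=e^{-ikt}$ for all integers $|k|\le D$. Then $\varrho(\cdot-t)=p_t(-\partial)\varrho$. The derivatives of $\varrho$ of order less than $2D$ vanish at $\pm\pi$, so integration by parts produces no boundary terms. The $(a,b)$ entry is consequently

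$$\Theta\Big(\prod_{j=1}^Np_{\xi_j^a}(w_jX)\cdot\prod_{j=1}^Np_{\xi_j^b}(w_{N+j}X)\Big),$$

where $\Theta$ is the linear functional on polynomials defined by

$$\Theta(X^k)=\int_{[-\pi,\pi]^{2N}}\varphi^{(k)}(w\cdot z)\prod_j\varrho(z_j)\,dz.$$

Row $a$ thus depends linearly on a polynomial of degree at most $2DN$, which proves the rank bound. ∎

**Lemma 12.** *Let $q\ge2$ be an integer and let $\omega\ge1$. Let $(\xi,\xi')\mapsto u_{\xi,\xi'}$ be an affine map from $[-\pi,\pi]^{2N}$ into $V$. Suppose there are points $\xi^a\in[-\frac\pi2,\frac\pi2]^N$ and real numbers $\alpha_a$, indexed by $a\in\{0,\dots,q-1\}^N$, such that $I_{ab}:=I(u_{\xi^a,\xi^b})$ satisfies*

$$\omega I_{ab}=\alpha_a+\alpha_b+2\pi\,a\cdot b/q.\tag{16}$$

*Then there is $\theta\in\{0,\pi/2\}$ with the following property. If $\psi(s)=\frac\gamma\omega\cos(\omega s+\theta)$ at all the points $I_{ab}$, every network that approximates (15) on $V$ within $\gamma/(4\omega)$ has width*

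$$n\ge\frac{q^N/4-N-2}{CN^3\omega^2}.\tag{17}$$

*Here $C$ depends only on $c$ and the diameter of $V$.*

*Proof.* By (16), the matrix $(e^{i\omega I_{ab}})$ is $q^{N/2}$ times a unitary matrix. So $M=(\cos(\omega I_{ab}+\theta))$ has operator norm at most $q^{N/2}$. For one of the two values of $\theta$, its squared Frobenius norm is at least $q^{2N}/2$. Choose that value.

On the inputs $u_{\xi,\xi'}$, a network of width $n$ is a sum of $n$ ridge functions of $(\xi,\xi')$, wherever its sensors lie. By (4), the function $(Gu_{\xi,\xi'})(1)$ is Lipschitz in each coordinate with constant $(e^c-1)\operatorname{diam}(V)/2\pi$. Also, $(I_{ab})$ has rank at most $N+2$.

Apply Lemma 11 with $\varepsilon=\gamma/(4\omega)$, subtract $(I_{ab})$, and multiply by $\omega/\gamma$. We find that $M$ is entrywise within $1/2$ of a matrix of rank

$$k\le CnN^3\omega^2+N+2.$$

The Eckart–Young theorem gives $q^{2N}/4\ge q^{2N}/2-kq^N$. Hence $k\ge q^N/4$, which is (17). ∎

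One function $\psi$ can serve a whole sequence of such configurations, provided the intervals

$$\big[\min I_{ab}-\pi/\omega,\ \max I_{ab}+\pi/\omega\big]\tag{18}$$

are pairwise disjoint. In each interval, use the prescribed cosine between two of its zeros that enclose all the $I_{ab}$. Set $\psi=0$ elsewhere. The result is $\gamma$-Lipschitz.

**Proof of Theorem 3.**

*Upper bounds.* Write $r=k+\alpha$ as in Section 2.2. On each cell, let $\mathcal L_m$ interpolate at $k+2$ consecutive sensors that include both ends of the cell. These operators are uniformly bounded, and Taylor's formula gives $\kappa(m,V_r)\le Cm^{-r}$.

Choose powers of two $m\asymp\varepsilon^{-1/r}$ and $m_0\asymp\varepsilon^{-1/(r+1)}$ with $m_0\le m$ and $\eta\ge\varepsilon/2$. Let $J$ index the sensors $i/m_0$, and put $\rho=m_0^{-r}$. Applying $\mathcal L_{m_0}$ shows that $J$ resolves $V_r$ at $(\rho,C\rho)$.

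The logarithm of the $\rho$-covering number of $V_r$ is at most $C\rho^{-1/r}$ [22]. Every term in the bracket of (6) is therefore $O(m_0)$, and so is $\log(m+1)$.

*Lower bound on the width.* Take $h(v)=v_+$. Fix a nonzero smooth function $\varphi\ge0$ supported in $(0,1)$, and put

$$\varphi_j(x)=c_rN^{-r}\varphi(6Nx-j+1),\qquad 1\le j\le2N.$$

These functions have disjoint supports in $[0,\frac13]$. For $c_r>0$ small enough, independently of $N$, we have $\sum_jz_j\varphi_j\in V_r$ whenever all $|z_j|\le8$. The number $\beta=c\int\varphi_j$ is a fixed multiple of $N^{-r-1}$. Define

$$u_{\xi,\xi'}=\sum_{j=1}^N(\xi_j+\xi_j'-1)\varphi_j+\sum_{j=N+1}^{2N}\varphi_j.\tag{19}$$

With $q=2$ and $\xi^a=a$, we get $I_{ab}=\beta(N+a\cdot b)$. Thus (16) holds with $\omega=\pi/\beta$.

For $N\ge2$, the interval (18) lies in $[\beta N/2,3\beta N]$. Let $N$ run through the large powers of an integer $N_0$ with $N_0^r>6$. The intervals are then disjoint, and one $\psi$ serves all these $N$.

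Given $\varepsilon$, take the largest such $N$ with $\gamma\beta/(4\pi)\ge\varepsilon$. Then $N\asymp\varepsilon^{-1/(r+1)}$, and (17) gives $\log n\ge N\log2-O(\log N)$.

*Lower bound on the sensors.* Keep the same system, and suppose a network has $N$ sensors. At least $N$ of the $2N$ functions $\varphi_j$ vanish at all of them. The network cannot distinguish their sum $u$ from $0$. Since $\gamma\le1/2$,

$$2\varepsilon>|(Gu)(1)-(G0)(1)|\ge I(u)/2\ge\beta N/2\asymp N^{-r}.$$

Hence $N\ge C^{-1}\varepsilon^{-1/r}$. ∎

**Proof of Theorem 5.** Linear interpolation has $\kappa=0$ on $V_{{\rm lin},m}$, so (5) gives the upper bound.

For the lower bound, let $N=\lfloor c'/\varepsilon\rfloor$ with $c'\le1/24$, and put $k=\lfloor m/(6N)\rfloor-1\ge m/(12N)$. Let each of $\varphi_1,\dots,\varphi_{2N}$ be one eighth of a sum of $k$ consecutive hat functions. Each occupies $k+1$ cells, so they fit in $[0,\frac13]$ without overlap.

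Use (19) again, now with $\beta=ck/(8m)\in[c/(96N),c/(48N)]$. For small $c'$ we have $\gamma\beta/(4\pi)\ge\varepsilon$. Lemma 12 then gives $\log n\ge C^{-1}/\varepsilon$.

Next take $g=c|v|$ and $s_0=0$, and suppose $n\le m/2$. The nodal vectors in $[-1,1]^{m+1}$ that are annihilated by the linear part of the first layer form a polytope of dimension at least $m+1-n$. A vertex of it has at least $m/2$ coordinates equal to $\pm1$.

Let $u$ interpolate this vertex. Each such coordinate contributes at least $1/(4m)$ to $\int|u|$, from an adjacent half-cell. So $(Gu)(1)\ge c/8$, while $(G0)(1)=0$ and $\mathcal N(u)=\mathcal N(0)$. This is impossible for $\varepsilon<c/16$. The two lower bounds together prove the theorem. ∎

## Appendix D. Gaussian random field inputs

The set $V_{\rm GRF}$ is compact by the Arzelà–Ascoli theorem. The field has smooth samples, and differentiating its covariance gives

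$$\mathbb E\,u^{(k)}(x)^2=(2k-1)!!\;l^{-2k}\le2^kk!\,l^{-2k}.$$

Since $\|v\|\le\int|v|+\int|v'|$, it follows that

$$\mathbb E\sum_{k\ge0}\frac{\|u^{(k)}\|}{(2/l)^k\sqrt{k!}}\le\sum_{k\ge0}2^{-k/2}\Big(1+\frac{\sqrt{2(k+1)}}l\Big)=:C_l.$$

By Markov's inequality, $V_{\rm GRF}$ has probability at least $1-C_l/A$.

**Proof of Theorem 4.** Write $L=\log(1/\varepsilon)$.

*Upper bounds.* Let $\mathcal L_m$ be polynomial interpolation at all the sensors. The remainder formula gives

$$\kappa(m,V_{\rm GRF})\le\frac{A(2/l)^{m+1}}{\sqrt{(m+1)!}}.$$

Thus some $m=O(L/\log L)$ gives $\eta\ge\varepsilon/2$.

Each Lagrange basis polynomial is bounded by $m^m$ on $[0,1]$. So the full sensor set $J$ resolves $V_{\rm GRF}$ at

$$\rho=\frac{\varepsilon}{2(m+1)m^m},\qquad \delta=\varepsilon+2\kappa.$$

Here $\log(1/\rho)=O(L)$, $\delta/\eta=O(1)$ and $N_J(\rho)\le(1+R/\rho)^{m+1}$. Hence (6) gives $\log n=O(L^2/\log L)$.

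*Lower bound on the width.* Take $h(v)=\frac12\min(v^2,1)$ in (15). Let $e_1,\dots,e_N$ be polynomials of degree less than $N$ that are orthonormal for the weight $\chi$. Their norms in $L^2[0,\frac13]$ are at most $c^{-1/2}$.

Expansion in the Legendre polynomials of $[0,\frac13]$ shows that $|e_j|\le C^N$ on the complex disc of radius $2$. By Cauchy's estimate, $e_j$ and all its derivatives are bounded by $N!\,C^N$ on $[0,1]$.

Put $\tau=N^{-2N}$ and

$$u_{\xi,\xi'}=\tau\sum_{j=1}^N(\xi_j+\xi_j')e_j.$$

We have $2\pi N\tau N!\,C^N\to0$, while $\inf_kA(2/l)^k\sqrt{k!}>0$. So for large $N$, these functions lie in $V_{\rm GRF}$ and are bounded by $1$ whenever $(\xi,\xi')\in[-\pi,\pi]^{2N}$. Consequently,

$$I(u_{\xi,\xi'})=\tfrac12\tau^2|\xi+\xi'|^2.$$

Choose

$$q=N^N,\qquad \xi_j^a=\tfrac12+\frac{a_j}q,\qquad \omega=\frac{2\pi q}{\tau^2}=2\pi N^{5N}.$$

Expanding the square verifies (16). The interval (18) lies in $[\tau^2N/4,5\tau^2N]$. These intervals are disjoint for all large $N$, so one $\psi$ serves them all.

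Given $\varepsilon$, take the largest $N$ with $\gamma/(4\omega)\ge\varepsilon$. Then $N\log N\asymp L$, and (17) gives

$$\log n\ge N^2\log N-O(N\log N)\asymp\frac{L^2}{\log L}.$$

*Lower bound on the sensors.* Keep the same system, and take the largest $N$ with $N^{-4N}\ge8\varepsilon$. If a network has fewer than $N$ sensors, there is a unit vector $\xi\in\mathbb R^N$ such that $u_{\xi,0}$ vanishes at all of them. The network cannot distinguish this input from $0$, but the two outputs differ by at least $\tau^2/4\ge2\varepsilon$. Hence at least $N\asymp L/\log L$ sensors are needed. ∎
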